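\documentclass[a4paper]{llncs}
\usepackage{times,amsmath,amssymb,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dpcs}{\ensuremath{\mathbf{DPC^*}}\xspace}

\begin{document}

\title{A Short Proof that \dpcs Solves Majority-Closed Binary Constraint Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Directional path-consistency can be enforced in one pass over the variables of a
constraint network. Kong, Li, and Sioutis proved that a variant of this pass,
called \dpcs, decides binary networks over finite domains whose relations are
closed under a majority operation, and makes search backtrack-free on them. They
also proved that a complete binary language over finite domains is
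majority-closed iff it has the weak variable elimination property (weak VEP).
Their argument relies on both directions of a theorem of Jeavons, Cohen, and
Cooper about decomposability and global consistency.

\quad We prove both results from the definitions, by one cycle of three short
implications. For complete binary languages over finite domains, majority closure
gives weak VEP, weak VEP makes \dpcs backtrack-free, and one backtrack-free run
of \dpcs produces a majority operation. Neither $2$-decomposability nor strong
path-consistency nor global consistency is needed. The cycle also shows that,
among these languages, only the majority-closed ones make \dpcs backtrack-free
for all networks and variable orderings.

\medskip\noindent
\textbf{Keywords:} Directional path-consistency; variable elimination; majority
operations
\end{abstract}

\section{Introduction}

A \emph{constraint network} \cite{Montanari} describes a problem by listing which
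values its variables may take together. Such networks are usually solved by
search, after some \emph{local consistency} technique has discarded values and
pairs of values that belong to no solution. In the best case the search becomes
\emph{backtrack-free} \cite{Freuder}, that is, no locally consistent choice ever
has to be undone. One would like to know for which constraints a cheap technique
already has this effect.

\emph{Directional path-consistency} \cite{DP} is cheap because it visits each
variable only once. Kong, Li, and Sioutis \cite{KLS} introduced a variant of the
algorithm that enforces it, called \dpcs, and studied it on
\emph{majority-closed} languages, such as the connected row-convex constraints
\cite{DBH}. Their main result concerns binary languages over finite domains and
has two parts.\footnote{Numbers refer to the arXiv version of \cite{KLS}. We do
not revisit its experiments or its results on the original algorithm of Dechter
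and Pearl.}
\begin{itemize}
\item[(A)] A complete language has the \emph{weak variable elimination property}
(weak VEP) iff it is majority-closed \cite[Theorem~4]{KLS}.
\item[(B)] Over a complete weak VEP language, or over any majority-closed
language, \dpcs decides consistency and makes search backtrack-free, whatever the
variable ordering \cite[Theorem~5 and Proposition~5]{KLS}.
\end{itemize}

The proof in \cite{KLS}, which is the only one we know of, rests on a theorem of
Jeavons, Cohen, and Cooper \cite{JCC}. That theorem equates majority closure with
two other properties: all definable relations are $2$-decomposable, and strong
path-consistency (PC) ensures global consistency. Each direction of (A) passes
through one of them, and (B) takes a further argument.

This paper proves (A) and (B) together, without these intermediate properties and
without assuming any earlier result. Two observations make this possible. First,
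eliminating a variable only requires finding one value for it, and the majority
operation can be applied directly to candidates for that value. Second,
constructing a majority operation only requires extending one partial solution of
one network. If its variables are placed first in the ordering, then \dpcs does
this for us, so the analysis needed for (B) also serves for (A). Both steps adapt
classical devices, namely the three-witness argument of Baker and Pixley
\cite{BP} and the indicator problem \cite{JCG} as used in \cite{FV,JCC}. Our
contribution is the shorter route.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algo} describes
\dpcs. Section~\ref{sec:ve} proves the first implication of the cycle, and
Section~\ref{sec:maj} proves the other two and deduces (A) and (B).
Section~\ref{sec:compare} compares the argument with earlier ones, and
Section~\ref{sec:concl} concludes.

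\section{Preliminaries}\label{sec:prelim}

This section sets up networks and languages. We fix finitely many finite nonempty
sets $A_1,\dots,A_m$, called \emph{sorts}. Every variable, and every coordinate
of a relation, has a specified sort.

\begin{definition}
A \emph{binary constraint network} (BCN) $\N=\la V,\D,C\ra$ consists of
\begin{itemize}
\item variables $V=\{v_1,\dots,v_n\}$;
\item domains $\D=\{D_1,\dots,D_n\}$, where $D_i$ is a nonempty subset of the
sort of $v_i$;
\item a set $C$ of constraints $R_{ij}\subseteq D_i\times D_j$ with $i\ne j$, at
most one for each pair of variables, where $R_{ij}$ and $R_{ji}=R_{ij}^{-1}$
count as the same constraint.
\end{itemize}
\end{definition}

A \emph{solution} gives each $v_i$ a value in $D_i$ so that all constraints hold.
A network is \emph{consistent} if it has a solution, and networks with the same
solutions are \emph{equivalent}. We write $R(a)$ and $R(U)$ for the images under
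$R$ of a value $a$ and of a set $U$. If $R_{ix}\in C$, then $v_i$ is a
\emph{neighbor} of $v_x$. We call $v_x$ \emph{arc-consistent} (AC) if
$R_{ix}(D_i)=D_x$ for all its neighbors $v_i$.

Given an ordering ${\prec}=(v_1,\dots,v_n)$, let $\N|_k$ be the restriction of
$\N$ to $v_1,\dots,v_k$. We call $\N$ \emph{backtrack-free} along $\prec$ if, for
$0\le k\le n$, every solution of $\N|_k$ extends to a solution of $\N$. (The term
in \cite{KLS} is ``decomposable relative to $\prec$''.) The case $k=0$, that of
the empty assignment, says that $\N$ is consistent.

\begin{definition}
A \emph{language} $\Gamma$ is a set of binary relations on the sorts, and a BCN
is \emph{over} $\Gamma$ if its constraint relations belong to $\Gamma$. A
relation is \emph{definable} if it can be built from $\Gamma$ by Cartesian
products, selections $\tau_{i=j}$ of the tuples in which two coordinates of the
same sort are equal, and projections $\pi_{i_1,\dots,i_k}$. The language is
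\emph{complete} if it contains all definable binary relations.
\end{definition}

Thus, if $\Gamma$ is complete, $R,S\in\Gamma$, and $U$ is a definable set, then
the following relations are in $\Gamma$ whenever the sorts match:
\begin{equation}\label{eq:closure}
\begin{aligned}
R^{-1}&=\pi_{2,1}(R), &
R\cap S&=\pi_{1,2}\tau_{1=3}\tau_{2=4}(R\times S),\\
R\circ S&=\pi_{1,4}\tau_{2=3}(R\times S), &\quad
\{\la a,b\ra\in R\mid a\in U\}&=\pi_{1,2}\tau_{1=3}(R\times U).
\end{aligned}
\end{equation}

\section{The Algorithm \dpcs}\label{sec:algo}

This section presents \dpcs as Algorithm~\ref{alg} and records what its updates
preserve. The listing uses three conventions.
\begin{itemize}
\item When a value leaves a domain, the pairs that use it leave the constraints.
\item In Line~\ref{ln:pc}, a missing $R_{ij}$ is first added to $C$ as
$D_i\times D_j$.
\item If Line~\ref{ln:one}, \ref{ln:ac}, or \ref{ln:pc} assigns the empty set,
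the algorithm returns ``Inconsistent''.
\end{itemize}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A BCN $\N=\la V,\D,C\ra$ and an ordering ${\prec}=(v_1,\dots,v_n)$.}
\For{$k\gets n$ \KwTo $1$}{
  $P\gets\{i<k\mid R_{ik}\in C\}$\;
  \eIf{$P$ \textup{has exactly one element} $i$}{
    $D_i\gets R_{ki}(D_k)$\label{ln:one}\;
  }{
    \For{$i\in P$}{$D_k\gets R_{ik}(D_i)$\label{ln:ac}\;}
    \For{$i,j\in P$ \textup{with} $j<i$}{
      $R_{ij}\gets R_{ij}\cap(R_{ik}\circ R_{kj})$\label{ln:pc}\;}
  }
}
\Return{$\N$}\;
\caption{\dpcs \cite{KLS}}\label{alg}
\end{algorithm}

The first convention is only notational. The listing in \cite{KLS} keeps the
obsolete pairs, but intersects with the current domains whenever it takes an
image or a composition. So each update assigns the same set in both versions, and
the outputs differ only in pairs that no assignment can use.

We call the iteration for $v_k$ \emph{round} $k$.

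\begin{lemma}\label{lem:updates}
\textup{(a)} An update in a round $l\le k$ does not change the solutions of
$\N|_k$.\\
\textup{(b)} If $\Gamma$ is complete, every update takes a network over $\Gamma$
to a network over $\Gamma$.
\end{lemma}
\begin{proof}
(a) The update only removes values or pairs that cannot be completed to satisfy
$R_{il}$ (or both $R_{il}$ and $R_{jl}$), and these are constraints of $\N|_k$.

(b) Lines~\ref{ln:one} and~\ref{ln:ac} replace a domain by a projection of a
constraint, so they restrict the constraints on that variable to a definable set.
Line~\ref{ln:pc} intersects $R_{ij}$ with a composition, or yields the
composition itself if $R_{ij}$ was missing. By \eqref{eq:closure}, all the
results are in $\Gamma$.\qed
\end{proof}

By (a) with $k=n$, the answer ``Inconsistent'' is always right, and a returned
network is always equivalent to the input. We say that \dpcs is
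\emph{backtrack-free for} $\Gamma$ if, for every BCN over $\Gamma$ and every
ordering $\prec$, any network it returns is backtrack-free along $\prec$. In that
case it also \emph{decides} consistency, because a backtrack-free network has a
solution.

\section{\dpcs and Variable Elimination}\label{sec:ve}

This section shows that weak VEP lets us undo the rounds of \dpcs one at a time.

\begin{definition}[\cite{KLS}]
The network $\N_{-x}$ arises from $\N$ by the following update, after which $v_x$
and its constraints are removed.
\begin{itemize}
\item If $v_x$ has exactly one neighbor $v_i$, replace $D_i$ by $R_{xi}(D_x)$.
\item Otherwise, for all distinct neighbors $v_i,v_j$, replace $R_{ij}$ by
$R_{ij}\cap(R_{ix}\circ R_{xj})$, reading a missing $R_{ij}$ as $D_i\times D_j$.
\end{itemize}
A language $\Gamma$ has \emph{weak VEP} if, whenever $\N$ is a BCN over $\Gamma$
and $v_x$ is AC, each solution of $\N_{-x}$ extends to a solution of $\N$.
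\end{definition}

\begin{proposition}\label{prop:bf}
If a complete language $\Gamma$ has weak VEP, then \dpcs is backtrack-free for
$\Gamma$.
\end{proposition}
\begin{proof}
Suppose that a run on a BCN over $\Gamma$ returns $\N'$. It suffices to show, for
$1\le k\le n$, that each solution $\sigma$ of $\N'|_{k-1}$ extends to $\N'|_k$.
Let $\M$ be the network on $v_1,\dots,v_k$ as it stands at the end of round $k$.
By Lemma~\ref{lem:updates}, $\M$ is over $\Gamma$, it is equivalent to $\N'|_k$,
and $\sigma$ solves $\M|_{k-1}$. So we extend $\sigma$ to $\M$.

If $P=\varnothing$ in round $k$, any value of $D_k$ will do. If $P=\{i\}$,
Line~\ref{ln:one} ensures that some value of $D_k$ is compatible with
$\sigma(v_i)$. Otherwise, Line~\ref{ln:ac} has made $v_k$ AC in $\M$, and
Line~\ref{ln:pc} has made $\M_{-k}$ equal to $\M|_{k-1}$, so weak VEP extends
$\sigma$.\qed
\end{proof}

\section{Majority-Closed Constraint Languages}\label{sec:maj}

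In this section we close the cycle and obtain the main result.

\begin{definition}
A \emph{ternary operation} $\varphi$ consists of a map $A_s^3\to A_s$ for each
sort $A_s$. It is a \emph{majority operation} if always
$\varphi(a,a,c)=\varphi(a,c,a)=\varphi(c,a,a)=a$. A relation is \emph{closed}
under $\varphi$ if applying $\varphi$ coordinatewise to any three of its tuples
gives one of its tuples. A language is \emph{majority-closed} if all its
relations are closed under one majority operation.
\end{definition}

\subsection{From Majority Operations to Weak VEP}

\begin{proposition}\label{prop:vep}
Every majority-closed language has weak VEP.
\end{proposition}
\begin{proof}
Let the constraints of $\N$ be closed under a majority operation $\varphi$, let
$v_x$ be AC, and let $(a_i)_{i\ne x}$ solve $\N_{-x}$. Say that $b\in D_x$
\emph{suits} a neighbor $v_i$ if $\la a_i,b\ra\in R_{ix}$. We need a value that
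suits all neighbors, and we show by induction on $|J|$ that every set $J$ of
neighbors is suited by a single value. For $|J|\le2$ this follows from the
definition of $\N_{-x}$ and from $D_x\neq\varnothing$.

If $|J|\ge3$, omit three different members of $J$ in turn, and let $b_1,b_2,b_3$
suit the three remaining sets. Each $v_i\in J$ is suited by at least two of these
values. Since $v_x$ is AC, the third is also paired in $R_{ix}$ with some value
of $D_i$. So $R_{ix}$ contains pairs $\la c_1,b_1\ra$, $\la c_2,b_2\ra$,
$\la c_3,b_3\ra$ in which at least two of $c_1,c_2,c_3$ equal $a_i$. Applying
$\varphi$ gives $\la a_i,\varphi(b_1,b_2,b_3)\ra\in R_{ix}$. Hence
$\varphi(b_1,b_2,b_3)$ lies in $D_x$ and suits all of $J$.\qed
\end{proof}

\subsection{From Backtrack-Free Search to Majority Operations}

We next let \dpcs fill in the table of a majority operation.

\begin{proposition}\label{prop:maj}
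If \dpcs is backtrack-free for a complete language $\Gamma$, then $\Gamma$ is
majority-closed.
\end{proposition}
\begin{proof}
Take one variable of sort $A_s$ for each triple $x=\la x_1,x_2,x_3\ra\in A_s^3$
($1\le s\le m$), so that an assignment is a ternary operation. For variables
$x,y$, let $\Gamma_{xy}$ be the set of relations in $\Gamma$, of matching sorts,
that contain $\la x_t,y_t\ra$ for $t=1,2,3$. Define a network $\N$ by
\[
D_x=\{a\in A_s\mid \la a,a\ra\in R\text{ for all }R\in\Gamma_{xx}\},\qquad
R_{xy}=(D_x\times D_y)\cap\bigcap\Gamma_{xy},
\]
where $R_{xy}$ is present when $x\ne y$ and $\Gamma_{xy}\ne\varnothing$. Each
$D_x$ contains $x_1$, and is either a whole sort or the definable set
$\pi_1\tau_{1=2}(\bigcap\Gamma_{xx})$. So $\N$ is a BCN over $\Gamma$ by
\eqref{eq:closure}. By construction, its solutions are exactly the ternary
operations under which all relations of $\Gamma$ are closed. These include the
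three maps $p_t\colon x\mapsto x_t$.

Run \dpcs on $\N$ with an ordering that begins with the triples having a repeated
entry, and let $k$ be their number. As $\N$ is consistent, we get an equivalent
backtrack-free network $\N'$. Let $\sigma$ assign to each of the first $k$
triples its repeated entry. On any one of these triples, $\sigma$ agrees with at
least two of $p_1,p_2,p_3$. On any two of them it therefore agrees with a common
$p_t$, which solves $\N'$. Since constraints are binary, $\sigma$ solves
$\N'|_k$, and so it extends to a solution $\varphi$ of $\N'$. Then $\varphi$ is a
majority operation because it extends $\sigma$, and the relations of $\Gamma$ are
closed under it because it solves $\N$.\qed
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
For a complete binary language $\Gamma$ on finitely many finite sorts, the
following are equivalent:
\begin{itemize}
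\item[(i)] $\Gamma$ is majority-closed.
\item[(ii)] $\Gamma$ has weak VEP.
\item[(iii)] For every BCN $\N$ over $\Gamma$ and every ordering $\prec$, \dpcs
returns ``Inconsistent'' if $\N$ is inconsistent, and otherwise returns an
equivalent network that is backtrack-free along $\prec$.
\end{itemize}
Moreover, (i) implies (ii) and (iii) even if $\Gamma$ is not complete.
\end{theorem}
\begin{proof}
By the remarks after Lemma~\ref{lem:updates}, (iii) says precisely that \dpcs is
backtrack-free for $\Gamma$. So Propositions~\ref{prop:vep}, \ref{prop:bf},
and~\ref{prop:maj} give
(i)\,$\Rightarrow$\,(ii)\,$\Rightarrow$\,(iii)\,$\Rightarrow$\,(i). For the last
claim, let $\varphi$ witness (i), and enlarge $\Gamma$ to the set of all binary
relations closed under $\varphi$. This language is complete, because products,
selections, and projections of closed relations are closed. It therefore
satisfies (ii) and (iii), and hence so does its subset $\Gamma$.\qed
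\end{proof}

Statement (A) is the equivalence of (i) and (ii), and statement (B) consists of
the implications to (iii).

\section{Comparison with Earlier Proofs}\label{sec:compare}

This section explains what has been removed and what has been borrowed. With the
imported results counted, the proof in \cite{KLS} has five steps:
\begin{enumerate}
\item majority closure implies that definable relations of every arity are
$2$-decomposable, \emph{i.e.}, determined by their projections on at most two
coordinates \cite{JCC};
\item this implies weak VEP, by way of a definable relation whose arity is the
number of neighbors of the eliminated variable;
\item weak VEP implies that strong PC ensures global consistency;
\item this implies majority closure \cite{JCC};
\item weak VEP implies that \dpcs is backtrack-free.
\end{enumerate}

Proposition~\ref{prop:vep} replaces Steps 1 and 2 by one induction on values of
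the eliminated variable. No relation of higher arity has to be built, shown to be
definable, or projected. Combining three witnesses that each miss one requirement
is the idea of Baker and Pixley \cite{BP}. It also underlies the usual analysis
of full PC \cite{FV,JCC}, of which \cite[Section~4.2]{Bodirsky} gives a recent
account. In algebraic terms, our use of AC is the familiar fact that
$R_{ix}(a_i)$ is \emph{absorbing} in $D_x$ \cite{BK}.

Step 3 disappears. Proposition~\ref{prop:maj} takes the place of Step 4. Its
network is the indicator problem \cite{JCG}, and comparing $\sigma$ with the maps
$p_t$ is the classical way to derive a majority operation from global consistency
\cite{FV,JCC}. What we add is that extension along a single ordering is enough,
so that Step 5 can do the work of Step 3. Step 5 itself is
Proposition~\ref{prop:bf}, whose proof follows the same plan as in \cite{KLS}.

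\section{Conclusion}\label{sec:concl}

We gave a self-contained proof that \dpcs decides majority-closed binary networks
over finite domains and makes their search backtrack-free, and that majority
closure coincides with weak VEP for complete binary languages over such domains.
Making the algorithm part of the cycle of implications shortens the argument. It
also yields the converse (iii)\,$\Rightarrow$\,(i) of Theorem~\ref{thm:main}: for
these complete languages, the backtrack-free guarantee of \dpcs characterizes
majority closure.

\end{document}
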